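# Büchi automata with spatial constraints: short proofs of simulation and of decidable emptiness for three calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of two results stated by Isli for Büchi tree automata with spatial constraints. First, an alternating automaton with states $Q$ and accepting states $F$ has a nondeterministic equivalent with $(2/3)^{|F|}3^{|Q|}$ states. Second, emptiness is decidable for each of his three calculi: RCC8 (over $\mathbb R^n$, or with the topological space left free), cardinal directions and planar orientations. We split every spatial variable into two halves, so that each calculus is described by a preorder and a conflict relation. An explicit formula then solves the infinite constraint system of a run. The algorithm takes exponential time. We do not prove Isli's further claim of polynomial space: we show that it holds if and only if PSPACE = EXPTIME.

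**Keywords:** Büchi automata, alternation, qualitative spatial constraints, RCC8, emptiness problem.

## 1 Introduction

This note simplifies the theory of the automata of (Isli 2020). They read infinite trees whose nodes carry spatial objects, and their transitions constrain objects at the current node and its descendants.

The first result removes alternation. The construction is that of Miyano and Hayashi (1984). Its usual proof first makes the run uniform (Muller and Schupp 1995), for instance by retaining the histories that have waited longest for an accepting state (Finkbeiner and Schewe 2008). We choose representative histories during the simulation itself, and uniformisation follows.

The second and main result decides emptiness. The closest work is (Demri and Gu 2026); see also (Borgwardt, De Bortoli and Koopmann 2024). It obtains exponential time by replacing objects with finite local descriptions, and we do the same. The difficulty is to realise an infinite tree of such descriptions by actual objects. Those papers handle it through hypotheses on the domain:

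- *Amalgamation and compactness.* For RCC8 these are separate theorems (Lutz and Miličić 2007; Bodirsky and Wölfl 2011), built on the theory of finite networks (Renz and Nebel 1999) and, for infinite networks in $\mathbb R^n$, on a representation theorem (Lutz and Wolter 2006).
- *Extendability of partial solutions*, an alternative offered by Demri and Gu. This fails for regions. The sets $[0,2]$, $[1,3]$ and $[0,1]\cup[2,3]$ have no common subregion, while other triples in the same RCC8 relations have one.

We replace these ingredients by three elementary lemmas that serve all three calculi. No composition table, network consistency algorithm, amalgamation theorem or logical compactness is needed. The two results use only König's lemma and the solution of finite Büchi games.

The simplification comes from the splitting into halves, which we have not seen used for this purpose. The other ideas have precedents. Axiom (D1) below is essentially that of event structures (Nielsen, Plotkin and Winskel 1981). Lemma 1 is the usual elimination argument for chordal graphs. The two-sided intervals of Lemma 3 are the forks of (Renz 2002), placed on a line with ordered widths as in (Lutz and Wolter 2006).

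Two statements of (Isli 2020) need correction, as Section 6 shows. Its regular run theorem is false as stated, and Theorem 2 is a repaired version. Its polynomial space bound would imply PSPACE = EXPTIME. We recover that bound for words, and for automata with boundedly many chain suffixes.

## 2 Concrete domain

Fix one of the following calculi.

- **RCC8.** The objects are the *regions*, that is, the nonempty regular closed subsets of $\mathbb R^n$, for a fixed $n\ge1$. Write $a\ll b$ if $a\subseteq\operatorname{int}b$ and $a\ne b$. Each of the eight atoms is a Boolean combination of the four conditions in the table below and their converses. Isli leaves the space unspecified; see Remark 1.
- **CDA.** The objects are the points of $\mathbb R^2$. The atom of a pair records how the abscissas compare and how the ordinates compare.
- **CYC$_t$.** The objects are the angles in $[0,2\pi)$. The atom of a triple records, for each two of its members, whether their difference modulo $2\pi$ is $0$, in $(0,\pi)$, equal to $\pi$, or in $(\pi,2\pi)$.

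A *constraint* applies a union of atoms to a tuple of variables. A *scene* assigns an object $a(v)$ to each variable $v$. We give each variable two formal *halves*, $v^-$ and $v^+$.

**Definition 1 (diagram).** A diagram on a set of variables is a pair of binary relations $\preceq,\perp$ on their halves that satisfies the following. Here $\alpha\prec\beta$ means $\alpha\preceq\beta$ and $\beta\not\preceq\alpha$.

- **(D1)** $\preceq$ is reflexive and transitive, $\perp$ is symmetric and irreflexive, and $\alpha\preceq\beta\perp\gamma$ implies $\alpha\perp\gamma$.
- **(D2)** For CDA and CYC$_t$: $\preceq$ is total and $\perp$ is empty.
- **(D3)** For RCC8: both relations are invariant under reversing all signs, $v^+\preceq w^-$ implies $v^+\prec w^+$, and $v^+\perp w^-$ implies $v^+\perp w^+$.

**Definition 2 (diagram of a scene).** For CDA, let $v^-,v^+$ stand for the two coordinates of $a(v)$. For CYC$_t$, let them stand for $a(v)\bmod\pi$ and $a(v)$, respectively. In both cases $\preceq$ compares these real numbers and $\perp$ is empty. For RCC8, define:

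| | equal signs $\sigma,\tau$ | opposite signs $\sigma,\tau$ |
|---|---|---|
| $v^\sigma\preceq w^\tau$ | $a(v)\subseteq a(w)$ | $a(v)\ll a(w)$ |
| $v^\sigma\perp w^\tau$ | $\operatorname{int}a(v)\cap\operatorname{int}a(w)=\emptyset$ | $a(v)\cap a(w)=\emptyset$ |

Only (D1) for RCC8 needs checking. Irreflexivity holds because regions have nonempty interiors. Transitivity holds because $\ll$ implies $\subseteq$, and each of $a\subseteq b\ll c$ and $a\ll b\subseteq c$ implies $a\ll c$.

Now let $\alpha\preceq\beta\perp\gamma$, with underlying regions $a,b,c$. If $\alpha,\beta$ have equal signs, then $\alpha\perp\gamma$ because both kinds of disjointness pass to subsets. Otherwise $a\subseteq\operatorname{int}b$. The open set $\operatorname{int}b$ misses $\operatorname{int}c$, so it misses its closure $c$. Hence $a\cap c=\emptyset$, and $\alpha\perp\gamma$ whatever the signs.

**Definition 3 (tests).** The tests are the following statements.

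- For RCC8: $v^+\preceq w^+$, $v^+\preceq w^-$, $v^+\perp w^+$ and $v^+\perp w^-$.
- For CDA: $v^-\preceq w^-$ and $v^+\preceq w^+$.
- For CYC$_t$: $v^-\preceq w^-$ and $v^+\preceq v^-$.

In a scene, the tests determine the atoms. For CYC$_t$, they give the order of the angles modulo $\pi$ and say which angles are below $\pi$, and this locates every difference. So each constraint is equivalent to a Boolean combination of tests on its variables, which we fix. A diagram *satisfies* the constraint if it makes that combination true. A scene therefore satisfies the same constraints as its diagram.

## 3 Alternating automata

Let $K=\{d_1,\dots,d_k\}$ be a set of directions, $N_P$ a set of primitive concepts and $N_{cF}$ a finite set of features. A *chain* is a word in $K^*N_{cF}$. An *input tree* $t$ gives each node $u\in K^*$ a subset of $N_P$ and, for each feature $g$, an object $t(ug)$. A constraint $P(w_1,\dots,w_p)$ on chains holds at $u$ if $P(t(uw_1),\dots,t(uw_p))$ is true. A literal over $N_P$ is evaluated in the subset at $u$.

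**Definition 4 (automaton).** An alternating automaton $\mathcal A$ has a finite set $Q$ of states, an initial state $q_0$ and accepting states $F\subseteq Q$. Each state $q$ has a positive Boolean formula $\delta(q)$ over literals, constraints on chains, and pairs in $K\times Q$. The *moves* of $q$ are the disjuncts of the disjunctive normal form of $\delta(q)$, viewed as sets.

The automaton is *nondeterministic* if its moves are listed explicitly and each contains exactly one pair per direction.

The size $|\mathcal A|$ is the length of a description that lists directions and features and writes out chains. We write $q_\#$ for an accepting state whose only move is $K\times\{q_\#\}$.

**Definition 5 (run).** A *history* is a word in $q_0(KQ)^*$. Its node is its sequence of directions, and its state is its last letter. A run on $t$ is a tree of histories with root $q_0$. Each history $h$ selects a move of its state whose literals and constraints hold at its node. The children of $h$ are the words $hdq$ with $(d,q)$ in that move.

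The run is *accepting* if every infinite path meets $F$ infinitely often. It is *uniform* if histories with the same node and state select the same move.

The language $L(\mathcal A)$ consists of the trees with an accepting run. Isli also requires the constraints of the run to be jointly satisfiable. This is automatic, since $t$ satisfies them.

## 4 Simulating an alternating automaton with a nondeterministic one

This section applies to any concrete domain.

**Definition 6 (simulating automaton).** The states of $\mathcal A'$ are the pairs $(S,O)$ with $S\subseteq Q$ and $O\subseteq S\setminus F$. The initial state is $(\{q_0\},\emptyset)$, and the accepting states are those with $O=\emptyset$. Put $O^*=O$ if $O\neq\emptyset$, and $O^*=S$ otherwise.

Each choice of a move $m_q$ for every $q\in S$ gives a move of $(S,O)$. It contains all the literals and constraints of the $m_q$, and sends in direction $d$ the state $(S_d,O_d)$, where
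$$S_d=\{q' : (d,q')\in m_q\text{ for some }q\in S\},$$
$$O_d=\{q'\notin F : (d,q')\in m_q\text{ for some }q\in O^*\}.$$

**Theorem 1.** *For every input tree $t$, the following are equivalent:*

1. *$\mathcal A$ accepts $t$;*
2. *$\mathcal A'$ accepts $t$;*
3. *$\mathcal A$ has an accepting uniform run on $t$.*

**Proof.** (1)⇒(2). Fix an accepting run of $\mathcal A$. We build a run of $\mathcal A'$, with state $(S_u,O_u)$ at node $u$. For each $q\in S_u$ we keep a history $h_u(q)$ of the fixed run with node $u$ and state $q$, starting from $h_\epsilon(q_0)=q_0$.

At $u$, let $m_q$ be the move selected by $h_u(q)$. This gives a move of $\mathcal A'$ whose literals and constraints hold at $u$. For $q'\in S_{ud}$, choose $q\in S_u$ with $(d,q')\in m_q$, taking $q\in O_u^*$ whenever $q'\in O_{ud}$. Put $h_{ud}(q')=h_u(q)dq'$.

Suppose that $O_u\ne\emptyset$ at all nodes of some branch beyond a certain level. From there on $O_u^*=O_u$, so each history kept for $O_{ud}$ extends one kept for $O_u$. These sets are finite and nonempty. König's lemma gives an infinite path of the fixed run that eventually avoids $F$, a contradiction.

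(2)⇒(3). At each node $u$ of an accepting run of $\mathcal A'$, fix moves $(m_{u,q})_{q\in S_u}$ that produce the move used there. Let each history with node $u$ and state $q$ select $m_{u,q}$. By induction $q\in S_u$, so this defines a uniform run.

Suppose that an infinite path avoids $F$ beyond some level. Its branch has a later node with $O_u=\emptyset$, where the state of the path lies in $S_u=O_u^*$. By induction, its state lies in $O_v$ at every subsequent node $v$. Thus $O_v$ is never empty again, a contradiction.

(3)⇒(1) is immediate. ∎

**Corollary 1.** *Every alternating automaton $\mathcal A$ has a nondeterministic equivalent with $(2/3)^{|F|}3^{|Q|}$ states and no new constraints, computable in time $2^{O(|\mathcal A|)}$.*

**Proof.** There are $2^{|F|}3^{|Q|-|F|}$ pairs $(S,O)$, and $(\emptyset,\emptyset)$ serves as $q_\#$. A formula of length $s$ has at most $2^s$ moves, so there are $2^{O(|\mathcal A|)}$ choices $(m_q)$. ∎

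## 5 The emptiness problem of a nondeterministic automaton

Fix a nondeterministic automaton $\mathcal B$. Let $W$ consist of the features and all nonempty suffixes of the chains of $\mathcal B$, so that $|W|\le|\mathcal B|$.

Regard the words in $K^*N_{cF}$ as variables. The *bag* of a node $u$ is $B_u=uW$, and we say that it also contains the halves of its variables. Since $W$ is closed under nonempty suffixes, **the nodes whose bags contain a given variable form a path** in the tree.

**Definition 7 (coherent family).** Let $D,D'$ be diagrams on $W$. We say that $D'$ *$d$-follows* $D$ if the map $w\mapsto dw$ identifies the restriction of $D'$ to $\{w:dw\in W\}$ with the restriction of $D$ to $\{dw:dw\in W\}$. A family $(D_u)_{u\in K^*}$ is *coherent* if $D_{ud}$ $d$-follows $D_u$ for all $u$ and $d$.

Fix a coherent family, and read $D_u$ as a diagram on $B_u$ through $w\mapsto uw$. Adjacent diagrams then agree on their common variables. The nodes whose bags contain two given halves form a connected set, so all these bags relate the two halves in the same way. We can therefore write $\alpha\preceq\beta$ or $\alpha\perp\beta$ without naming the bag.

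A *plain walk* and a *crossed walk* from $\alpha$ to $\beta$ are sequences of the respective forms
$$\alpha\preceq\cdots\preceq\beta,\qquad\qquad \alpha\preceq\cdots\preceq\gamma\perp\gamma'\succeq\cdots\succeq\beta .$$
Each step holds in some bag, and each sequence of $\preceq$ or $\succeq$ steps may be empty.

**Lemma 1 (shortcut lemma).** *Let $\alpha,\beta$ lie in a common bag $B_u$. A plain walk from $\alpha$ to $\beta$ implies $\alpha\preceq\beta$, and a crossed walk implies $\alpha\perp\beta$.*

**Proof.** For a half $\gamma$, let $\nu(\gamma)$ be the node nearest to $u$ whose bag contains $\gamma$. Suppose that $\gamma,\gamma'$ share a bag $B_v$, and that $\nu(\gamma')$ is no farther from $u$ than $\nu(\gamma)$. By connectedness, both nodes lie on the path from $u$ to $v$. So $\nu(\gamma)$ lies between $\nu(\gamma')$ and $v$, and its bag contains $\gamma'$.

Take a shortest walk of the given kind. If it has at least two steps, choose an interior term $\gamma$ with $\nu(\gamma)$ farthest from $u$. Since $\nu(\alpha)=\nu(\beta)=u$, the preceding observation puts both neighbours of $\gamma$ in $B_{\nu(\gamma)}$. In that bag, (D1) merges the two steps at $\gamma$ into one, giving a shorter walk of the same kind. So the walk has at most one step, and the claim follows. ∎

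**Lemma 2 (representation by sets).** *There are nonempty sets $I(\alpha)$ of positive integers such that, whenever $\alpha,\beta$ share a bag,*
$$\alpha\preceq\beta\iff I(\alpha)\subseteq I(\beta),\qquad \alpha\perp\beta\iff I(\alpha)\cap I(\beta)=\emptyset .$$

**Proof.** List as $(\alpha_i,\beta_i)$, $i\ge1$, all pairs of halves that share a bag and are not related by $\perp$. Let $I(\gamma)$ be the set of $i$ for which there is a plain walk from $\alpha_i$ or from $\beta_i$ to $\gamma$. It contains the index of $(\gamma,\gamma)$.

If $\alpha\preceq\beta$, then $I(\alpha)\subseteq I(\beta)$ by extending walks. Conversely, this inclusion puts the index of $(\alpha,\alpha)$ in $I(\beta)$, and Lemma 1 gives $\alpha\preceq\beta$.

If $\alpha\not\perp\beta$, the index of $(\alpha,\beta)$ lies in both sets. Suppose that $\alpha\perp\beta$ and that some $i$ lies in both sets. Then a crossed walk joins two members of $\{\alpha_i,\beta_i\}$, possibly equal. By Lemma 1 they are related by $\perp$, contrary to the choice of the pair or to irreflexivity. ∎

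**Lemma 3 (realisation).** *There is a scene $a$ on $K^*N_{cF}$ that gives every test within a bag $B_u$ the same value as $D_u$ does.*

**Proof.** Put $r(\alpha)=\sum_{i\in I(\alpha)}2^{-i}\in(0,1]$. Within a bag, $\alpha\preceq\beta$ implies $r(\alpha)\le r(\beta)$, and $\alpha\prec\beta$ implies $r(\alpha)<r(\beta)$. When $\preceq$ is total, it is therefore exactly the order given by $r$.

For CDA, take $a(v)=(r(v^-),r(v^+))$. For CYC$_t$, take $a(v)=r(v^-)$ if $v^+\preceq v^-$, and $a(v)=\pi+r(v^-)$ otherwise. In both cases the tests have the required values.

For RCC8, put $\rho_v=r(v^+)$ and
$$a(v)=\bigcup_{i\in I(v^-)}[3i-\rho_v,\;3i]\ \cup\bigcup_{i\in I(v^+)}[3i,\;3i+\rho_v].$$
This is a nonempty, locally finite union of nondegenerate closed intervals, hence a region of $\mathbb R$. Intervals with different indices $i$ never meet. For $v,w$ in a common bag, we check the four tests using Lemma 2 and (D3).

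1. If $a(v)\subseteq a(w)$, then $I(v^+)\subseteq I(w^+)$, so $v^+\preceq w^+$. Conversely, $v^+\preceq w^+$ gives $I(v^\sigma)\subseteq I(w^\sigma)$ for both signs and $\rho_v\le\rho_w$. Hence $a(v)\subseteq a(w)$.
2. If $a(v)\ll a(w)$, then for each $i\in I(v^+)$ the point $3i$ is interior to $a(w)$, so $i\in I(w^-)$. Hence $v^+\preceq w^-$. Conversely, $v^+\preceq w^-$ gives $I(v^\sigma)\subseteq I(w^\tau)$ for all signs and $\rho_v<\rho_w$. Hence $a(v)\ll a(w)$.
3. The interiors are disjoint exactly when $I(v^\sigma)\cap I(w^\sigma)=\emptyset$ for both signs, that is, when $v^+\perp w^+$.
4. The regions are disjoint exactly when $I(v^\sigma)\cap I(w^\tau)=\emptyset$ for all signs, that is, when $v^+\perp w^-$.

In $\mathbb R^n$, use the regions $a(v)\times\mathbb R^{n-1}$. ∎

**Definition 8 (emptiness game).** Builder chooses a diagram $D$ on $W$, and play starts at $(q_0,D)$. A round from $(q,D)$ has three steps.

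1. Builder chooses a move $m$ of $q$ that has no complementary literals and whose constraints $D$ satisfies.
2. Her opponent chooses a direction $d$.
3. Builder chooses a diagram $D'$ that $d$-follows $D$. Play continues at $(q',D')$, where $(d,q')\in m$.

Builder wins if the play is infinite and meets $F$ infinitely often.

This is a Büchi game on a finite graph. We use the standard fact that the winner of such a game can be computed in time polynomial in the graph, and has a winning strategy that depends only on the current position (see Grädel, Thomas and Wilke 2002).

**Definition 9 (regular run).** A run of $\mathcal B$ is *regular* if its nodes can be labelled by diagrams on $W$ so that the state and diagram at a node determine its move and the diagrams at its children.

**Theorem 2.** *For each calculus of Section 2, the following are equivalent:*

1. *$L(\mathcal B)\ne\emptyset$;*
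2. *Builder wins the emptiness game;*
3. *$\mathcal B$ has an accepting regular run on some tree.*

**Proof.** (1)⇒(2). Builder follows an accepting run on a tree $t$. At node $u$ she plays the diagram of the scene $w\mapsto t(uw)$ and the move of the run.

(2)⇒(3). Play a positional winning strategy against every sequence of directions. This gives each node $u$ a state, a move $m_u$ and a diagram $D_u$. The family $(D_u)$ is coherent, and every branch meets $F$ infinitely often.

Form an input tree by taking its objects from Lemma 3 and labelling $u$ with the positive literals of $m_u$. The literals of $m_u$ hold at $u$. So do its constraints, because they are Boolean combinations of tests within $B_u$ and $D_u$ satisfies them. We have an accepting run, and it is regular because the strategy is positional.

(3)⇒(1) is immediate. ∎

**Corollary 2.** *For each calculus of Section 2, emptiness is decidable in time $2^{O(|W|^2)}|\mathcal B|^{O(1)}$ for nondeterministic automata, and in time $2^{O(|\mathcal A|^2)}$ for alternating automata. For nondeterministic automata, polynomial space suffices if $|W|$ is bounded or if $k=1$.*

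**Proof.** There are at most $2^{8|W|^2}$ diagrams on $W$, and they can be listed by checking (D1)–(D3). So the game can be built and solved in the stated time, which is polynomial when $|W|$ is bounded. For an alternating automaton, first apply Corollary 1, which does not enlarge $W$.

If $k=1$, the opponent has no choices. Guess a path to an accepting position and a cycle through it, storing only a constant number of positions. This uses nondeterministic polynomial space, which equals PSPACE by Savitch's theorem. ∎

**Remark 1.** Definition 2 and the implication (1)⇒(2) are valid for the regions of any topological space. Thus an RCC8 automaton accepts a tree over some topological space if and only if it accepts one over $\mathbb R^n$. The same algorithm decides both questions.

## 6 Regular runs and polynomial space

In CYC$_t$, we express a binary condition on $a,b$ as a union of atoms applied to $(a,b,b)$. Each calculus can then express $=$, $\ne$ and a nonempty asymmetric relation $R$. For $R$, take $\ll$, "has smaller abscissa", or "has difference in $(0,\pi)$".

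Theorem 2 of (Isli 2020) uses a stronger notion of regularity than ours. Two nodes must carry the same constraints whenever they have the same state and the same pending arguments of constraints issued by their strict ancestors. Such a run need not exist.

**Example 1.** Take one direction $d$, two features $g,h$, and an initial accepting state $q$ with the two moves
$$\{dg=h,\ dh=g,\ R(g,h),\ (d,q)\},\qquad \{dg=h,\ dh=g,\ R(h,g),\ (d,q)\}.$$
If $R(a,b)$ holds, the word $(a,b)(b,a)(a,b)\cdots$ is accepted. Every run alternates between the two moves, since the objects are swapped at each step. Yet all nodes other than the root have the same state and the same pending arguments, namely those of the two equalities. So no run is regular in the stronger sense.

The next theorem shows that the obstacle to polynomial space applies to every algorithm. The reduction is of a standard kind; compare (Demri and Quaas 2023).

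**Theorem 3.** *For each calculus of Section 2, emptiness of nondeterministic automata is EXPTIME-complete. Hardness holds for $k=2$ with at most one direction per chain, and also for $k=3$ with a single feature. Hence a nondeterministic polynomial space algorithm exists if and only if PSPACE = EXPTIME.*

**Proof.** Corollary 2 gives the upper bound. Acceptance by alternating Turing machines in polynomial space is EXPTIME-hard (Chandra, Kozen and Stockmeyer 1981). We may assume that the machine has $\ell$ binary cells and works as follows. From its state and the scanned bit, it chooses a pair of instructions existentially and executes both universally. It accepts if it can make every branch reach the accepting state.

Use features $g_0,\dots,g_\ell$. Say that cell $i$ holds $1$ at a node if $g_i=g_0$ there, and $0$ otherwise. The automaton stores the machine state and the head position $i$, with the accepting machine state replaced by $q_\#$. Put $F=\{q_\#\}$.

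For each bit and each pair of instructions available on that bit, include a move that tests that cell $i$ holds the bit. For $j=1,2$, this move also:

- requires cell $i$ at the $d_j$-child to hold the bit written by instruction $j$;
- imposes $d_jg_s=g_s$ for every $s\ne i$, including $s=0$;
- sends the new machine state and head position in direction $d_j$.

A separate initial state has the moves of the starting state and position, together with constraints that fix the initial tape.

The automaton is built in polynomial time, and an accepting run describes an accepting computation. Conversely, an accepting computation gives an accepted tree that uses just two distinct objects. Since EXPTIME is closed under complement, emptiness is EXPTIME-hard.

For a single feature $g$, replace $g_i$ by the chain $d_3^{\,i}g$ and always send $q_\#$ in direction $d_3$. The variables $ud_3^{\,i}g$ with $u\in\{d_1,d_2\}^*$ are pairwise distinct, so the same argument applies. The last assertion follows from Savitch's theorem. ∎

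## 7 Conclusion and future work

One choice of representative histories proves both simulation and uniformisation. For the three calculi, emptiness reduces to a finite game because preorders with conflict can be glued along a tree and then realised explicitly. The resulting EXPTIME bound is tight.

Lemmas 1 and 2 use only (D1). It would be useful to know which other spatial calculi have such a description with finitely many parts per variable, since only the encoding and the formula of Lemma 3 would need to change.

## References

- Bodirsky, M., and Wölfl, S. 2011. RCC8 is polynomial on networks of bounded treewidth. *IJCAI*, 756–761.
- Borgwardt, S.; De Bortoli, F.; and Koopmann, P. 2024. The precise complexity of reasoning in ALC with ω-admissible concrete domains. *Description Logics Workshop*.
- Chandra, A.; Kozen, D.; and Stockmeyer, L. 1981. Alternation. *J. ACM* 28.
- Demri, S., and Gu, T. 2026. Robustness of constraint automata for description logics with concrete domains. arXiv:2601.19644.
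- Demri, S., and Quaas, K. 2023. Constraint automata on infinite data trees: from CTL(Z)/CTL\*(Z) to decision procedures. arXiv:2302.05327.
- Finkbeiner, B., and Schewe, S. 2008. *Automata, Games and Verification*, Lecture 9. Lecture notes, Saarland University.
- Grädel, E.; Thomas, W.; and Wilke, T., eds. 2002. *Automata, Logics, and Infinite Games*. LNCS 2500.
- Isli, A. 2020. Büchi automata augmented with spatial constraints: simulating an alternating with a nondeterministic and deciding the emptiness problem for the latter. arXiv:2002.11510.
- Lutz, C., and Miličić, M. 2007. A tableau algorithm for description logics with concrete domains and general TBoxes. *J. Automated Reasoning* 38.
- Lutz, C., and Wolter, F. 2006. Modal logics of topological relations. *Logical Methods in Computer Science* 2.
- Miyano, S., and Hayashi, T. 1984. Alternating finite automata on ω-words. *Theoretical Computer Science* 32.
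- Muller, D., and Schupp, P. 1995. Simulating alternating tree automata by nondeterministic automata. *Theoretical Computer Science* 141.
- Nielsen, M.; Plotkin, G.; and Winskel, G. 1981. Petri nets, event structures and domains, part I. *Theoretical Computer Science* 13.
- Renz, J. 2002. A canonical model of the Region Connection Calculus. *J. Applied Non-Classical Logics* 12.
- Renz, J., and Nebel, B. 1999. On the complexity of qualitative spatial reasoning: a maximal tractable fragment of the Region Connection Calculus. *Artificial Intelligence* 108.
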